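# Minimax Regret for Online Bandit Learning with Monotone Non-convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning on the unit ball of $\mathbb R^d$ with losses $f_t(\mathbf u_t^\top\mathbf x)$, where the non-increasing link $f_t$ and the target $\mathbf u_t$ are both unknown. Zhang, Yang, Jin, and Zhou (2015) obtained regret of order $T^{2/3}/\gamma+\sqrt{TV_T}$, where $\gamma$ measures the signal in the link and $V_T$ is the variation of the targets. We give an algorithm with regret $\widetilde O(\sqrt{dT/\gamma}+\gamma^{-2}+V_T)$. If the link also changes arbitrarily, the last term becomes $V_T/(d\gamma)$. The algorithm takes $O(d)$ time per round, knows neither $\gamma$ nor $V_T$, and tolerates an adaptive adversary. For $d\gtrsim\log T$ and $d\gamma$ below an absolute constant, both bounds are optimal in all four parameters, up to logarithmic factors. For fixed $d$ and $\gamma$, we show that the minimax regret with changing links is $\widetilde\Theta(\sqrt T+T^{1/(d+2)}V_T^{d/(d+2)})$.

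## Introduction

A bandit learner sees only the cost of the action it takes. Convexity lets such observations guide a global search, but useful losses such as the ramp and sigmoid losses are not convex. Zhang et al. (2015) proposed a model in which monotonicity takes the place of convexity. With $\mathcal B$ the Euclidean unit ball, round $t$ proceeds as follows.

- The adversary chooses a unit vector $\mathbf u_t$, the *target*, and a non-increasing function $f_t$, the *link*. Neither is revealed.
- The learner plays $\mathbf y_t\in\mathcal B$ and observes a number $c_t$ with conditional mean $f_t(\mathbf u_t^\top\mathbf y_t)$.

The learner is judged by

$$\mathrm{regret}=\sum_{t=1}^T f_t(\mathbf u_t^\top\mathbf y_t)-\min_{\mathbf x\in\mathcal B}\sum_{t=1}^T f_t(\mathbf u_t^\top\mathbf x).$$

Two quantities describe an instance. Let $v^{(1)}$ be the first coordinate of a uniform unit vector, let $\bar{\mathbf u}_t$ be the average of the first $t$ targets, and put

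$$\gamma(f)=-\mathrm E[f(v^{(1)})v^{(1)}],\qquad V_T=\sum_{t=1}^T\|\mathbf u_t-\bar{\mathbf u}_T\|^2 .$$

Throughout, $\gamma>0$ is a lower bound on every $\gamma(f_t)$. For 1-Lipschitz links, $\gamma\le1/d$.

Zhang et al. treated an oblivious adversary, and left adaptive adversaries and lower bounds open. We improve their bounds and address both questions. The table omits logarithmic factors and writes $\rho_T=\min_t\|\bar{\mathbf u}_t\|$.

| Link | Target | Zhang et al. (2015) | This paper |
|---|---|---|---|
| single or changing | fixed | $T^{2/3}/\gamma$ | $\sqrt{dT/\gamma}+\gamma^{-2}$ |
| single | moving | $T^{2/3}/(\gamma\rho_T)+\sqrt{TV_T}$ | $\sqrt{dT/\gamma}+\gamma^{-2}+V_T$ |
| changing | moving | no theorem stated | $\sqrt{dT/\gamma}+\gamma^{-2}+V_T/(d\gamma)$ |

One algorithm attains the whole last column, and in high dimension every term has a matching lower bound. For links with $\gamma=\Theta(1/d)$, such as the ramp and the sigmoid, the regret is $\widetilde O(d\sqrt T+V_T)$.

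## Related Work

We discuss convex losses first, and then the non-convex models closest to ours.

### Online Convex Optimization

Bandit convex optimization admits regret $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al. 2026). For changing convex links with a fixed direction, Lattimore (2021) proved $\widetilde O(d\sqrt T)$ non-constructively. Neither result covers non-convex links.

We borrow several ideas from this literature. The spherical gradient estimator is that of Flaxman, Kalai, and McMahan (2005). Probing at many scales appears in Bubeck et al. (2015), and probing along segments through a point appears in the kernels of Bubeck, Lee, and Eldan (2017). For stochastic linear bandits, Rusmevichientong and Tsitsiklis (2010) showed that the curvature of the ball permits $\sqrt T$ regret even when exploration and exploitation use separate rounds.

### Online Non-convex Optimization

The closest later work concerns ridge bandits (Rajaraman et al. 2024; Rajaraman and Han 2026). There the target is fixed, and the link is fixed, known, and has slope bounded below near the optimum. The regret is $\widetilde O(d\sqrt T)$ plus a link-dependent burn-in cost. Our Theorem 1 gives the same leading term for an unknown link of constant range, with no slope condition at the optimum and with moving targets. For particular links, such as the cubic, their burn-in cost is smaller than our $\gamma^{-2}$, which is optimal in the worst case.

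Kang et al. (2026) obtain $\sqrt T$ regret for a fixed unknown monotone link and a fixed target, when each round offers finitely many i.i.d. arms of known density. Dey, Bhore, and Ghosh (2026) study non-monotone links with random arms. Cheng, Hatano, and Takimoto (2026) allow adversarial non-convex losses, but charge for their total deviation from linear losses.

## An Efficient Algorithm for Online Bandit Learning

We present the algorithm, followed by its guarantees and the lower bounds.

### The Algorithm

Like Zhang et al., we add up random directions weighted by their feedback and play the direction of the sum. They explore uniformly on the sphere. Such a probe sees only the slope of the link near zero, although its cost can be the entire range of the link. We add probes that sweep through the whole link, so that an expensive probe also carries a strong signal. The length of the sum then tells the learner how much exploration has cost.

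We keep two sums. The sum $\mathbf W_t$ uses all probes and determines the exploiting action. The sum $\mathbf A_t$ uses only the uniform probes, and its direction is a second center for probing. Under a single link, $\mathbf A_t$ weights all targets equally, so a few unusual targets cannot capture it.

Let $d\ge2$, $T\ge3$ and $\delta\in(0,1)$, and set

$$\ell=\ln\frac{2(d+1)T^3}{\delta}>5,\qquad G=6d\ell,\qquad H=112G^2\ell^2,\qquad h=d^{-1/2}.$$

Define the probability density

$$\pi(\lambda)=\frac1{\Lambda(1-|\lambda|)(|\lambda|+h)},\qquad|\lambda|\le1-\frac1T .$$

Its normalizer $\Lambda=\frac2{1+h}\ln\frac{T(1+h)-1}{h}$ lies in $[1,\ell]$, and its distribution function has a closed-form inverse. Write $\operatorname{dir}(\mathbf w)=\mathbf w/\|\mathbf w\|$, with $\operatorname{dir}(\mathbf 0)$ a fixed unit vector.

**Algorithm 1.** Start from $\mathbf W_0=\mathbf A_0=\mathbf 0$ and $k_1=1$. For $t=1,\dots,T$:

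1. Set $\mathbf x_t=\operatorname{dir}(\mathbf W_{t-1})$ and $\mathbf a_t=\operatorname{dir}(\mathbf A_{t-1})$.
2. Draw independently $Z_t\sim\mathrm{Bernoulli}(1/k_t)$, $J_t$ uniform on $\{0,1,2\}$, $\lambda_t\sim\pi$, and a uniform unit vector $\mathbf v_t$.
3. If $Z_t=0$, play $\mathbf y_t=\mathbf x_t$. Otherwise play
$$\mathbf y_t=\begin{cases}\mathbf v_t,&J_t=0,\\ \lambda_t\mathbf x_t+(1-|\lambda_t|)\mathbf v_t,&J_t=1,\\ \lambda_t\mathbf a_t+(1-|\lambda_t|)\mathbf v_t,&J_t=2.\end{cases}$$
4. Observe $c_t$ and put $\mathbf g_t=-3dk_tZ_tc_t\mathbf v_t$. Update $\mathbf W_t=\mathbf W_{t-1}+\mathbf g_t$ and $\mathbf A_t=\mathbf A_{t-1}+1\{J_t=0\}\mathbf g_t$.
5. With $N_t=G(\sum_{i\le t}k_i)^{1/2}$, $\hat\sigma_t=(\|\mathbf W_t\|-N_t)_+$ and $\hat m_t=(\|\mathbf A_t\|-N_t)_+$, set
$$k_{t+1}=\max\left\{1,\left\lfloor\min\left\{\sqrt t,\ \frac{\hat\sigma_t^{3/2}}{Gt},\ \frac{\hat\sigma_t\hat m_t^2}{Ht^2}\right\}\right\rfloor\right\}.$$

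### The Main Results

We work under the following assumptions.

- Each $f_t:[-1,1]\to[-1,1]$ is non-increasing and 1-Lipschitz, with $\gamma(f_t)\ge\gamma$, and $|c_t|\le1$.
- The pair $(f_t,\mathbf u_t)$ may depend on all earlier rounds. We write $\mathrm E_{t-1}$ for expectation given those rounds and this pair.
- Given also the learner's draws in round $t$, the mean of $c_t$ is $f_t(\mathbf u_t^\top\mathbf y_t)$.

A general bound $B$ and Lipschitz constant $L$ reduce to this case on dividing by $\max\{B,L\}$. Our guarantees for Algorithm 1 hold even against the best action of each round, that is, for

$$R_T=\sum_{t=1}^T\big(f_t(\mathbf u_t^\top\mathbf y_t)-f_t(1)\big)\ge\mathrm{regret}.$$

Let $\xi$ be the first coordinate of a uniform point of $\mathcal B$, independent of $\lambda\sim\pi$. For $\beta\in[-1,1]$, define

$$S_f(\beta)=\mathrm E\Big[(1-|\lambda|)\,\big|f'\big(\lambda\beta+(1-|\lambda|)\xi\big)\big|\Big]\in[0,1].$$

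On average, each kind of probe produces a non-negative multiple of the target. For uniform probes this is the observation of Zhang et al., which builds on Plan and Vershynin (2013).

**Proposition 1.** *We have $\mathrm E_{t-1}[1\{J_t=0\}\mathbf g_t]=\mu_t\mathbf u_t$ and $\mathrm E_{t-1}[\mathbf g_t]=s_t\mathbf u_t$, where*

$$\mu_t=d\gamma(f_t)=\mathrm E|f_t'(\xi)|,\qquad s_t=\mu_t+S_{f_t}(\mathbf u_t^\top\mathbf x_t)+S_{f_t}(\mathbf u_t^\top\mathbf a_t)\le3 .$$

**Regret Bound for a Single Link.** The first theorem improves Theorems 1 and 3 of Zhang et al. The constants in our Theorems 1–3 are absolute.

**Theorem 1.** *Suppose $f_1=\dots=f_T=f$. With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$R_T=O\left(\ell^{7/2}d\sqrt{\frac{T}{d\gamma+f(-1)-f(1)}}+\frac{\ell^6}{\gamma^2}+\ell^3V_T\right)\le\widetilde O\left(\sqrt{\frac{dT}\gamma}+\frac1{\gamma^2}+V_T\right).$$

Since $R_T\le2T$, $\min\{T,\gamma^{-2}\}\le\sqrt T/\gamma$ and $d\gamma\le1$, this implies $R_T=\widetilde O(\sqrt T/\gamma+V_T)$. Also $V_T\le\sqrt{TV_T}$. So both terms of the earlier bound improve, and $\rho_T$ disappears. Algorithm 1 discards the feedback from exploitation rounds, so doing this does not force $T^{2/3}$ regret in this model.

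**Regret Bound for the General Case.** The second theorem improves Theorem 2 of Zhang et al. and extends it to moving targets.

**Theorem 2.** *For arbitrary links, with probability at least $1-2\delta$, Algorithm 1 satisfies*

$$R_T=O\left(\ell^3\sqrt{\frac{dT}\gamma}+\frac{\ell^6}{\gamma^2}+\frac{\ell^2V_T}{d\gamma}\right).$$

**Lower Bounds.** Let $\mathfrak R$ be the minimax expected regret against oblivious adversaries that obey our assumptions and $V_T\le V$. The learner may know $\gamma$ and $V$. Define $\mathfrak R^{\rm single}$ in the same way for adversaries that use a single link.

**Theorem 3.** *If $d\ge1+2\ln(32T)$ and $d\gamma\le10^{-7}$, then*

$$\mathfrak R^{\rm single}=\Omega\Big(\min\Big\{T,\sqrt{\tfrac{dT}\gamma}+\tfrac1{\gamma^2}+V\Big\}\Big),\qquad \mathfrak R=\Omega\Big(\min\Big\{T,\sqrt{\tfrac{dT}\gamma}+\tfrac1{\gamma^2}+\tfrac V{d\gamma}\Big\}\Big).$$

These bounds match Theorems 1 and 2 with $\delta=1/T$. We have not optimized the constant $10^{-7}$. Some restriction is needed, because $d\gamma=1$ forces every link to be affine.

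Zhang et al. remark that their bound for moving targets extends to changing links. Such an extension must alter the variation term. Indeed, take $V=d\gamma T$, with $d\gamma$ a small constant and $d=\Theta(\log T)$. Our instances have $\rho_T\ge1/\sqrt2$ and force regret $\Omega(T)$ with an absolute constant, whereas $\sqrt{TV}=\sqrt{d\gamma}\,T$.

**Regret Bound in Fixed Dimension.** When $d$ is small, a learner can afford to search a grid, and the optimal dependence on $V$ changes.

**Theorem 4.** *Fix $d\ge2$ and $0<\gamma\le1/(8d)$. As $T\to\infty$, uniformly over $0\le V\le T$,*

$$\mathfrak R=\widetilde\Theta\big(\sqrt T+T^{1/(d+2)}V^{d/(d+2)}\big),$$

*with constants depending on $d$ and $\gamma$.*

The algorithm behind Theorem 4 uses $V$ and takes time exponential in $d$.

## Analysis

We prove the upper bounds from three lemmas, then prove the lemmas, and finish with Theorems 3 and 4. Throughout, $\mu=d\gamma$.

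### Proof of Theorems 1 and 2

Put $m_t=\sum_{i\le t}\mu_i$ and $\sigma_t=\sum_{i\le t}s_i$, so that $\mu t\le m_t\le\sigma_t\le3t$. Let $\mathbf u=\operatorname{dir}(\bar{\mathbf u}_T)$ and $b_t=\|\mathbf u_t-\mathbf u\|^2$. Since $V_T=T(1-\|\bar{\mathbf u}_T\|^2)$, we have

$$\sum_{t=1}^Tb_t=2T(1-\|\bar{\mathbf u}_T\|)\le2V_T.\tag{1}$$

For every unit vector $\mathbf x$,

$$1-\mathbf u_t^\top\mathbf x=\tfrac12\|\mathbf x-\mathbf u_t\|^2\le\|\mathbf x-\mathbf u\|^2+b_t.\tag{2}$$

The first lemma relates the cost of a probe to its signal through the quantity

$$D_f=\int_{-1}^1\frac{|f'(z)|}{|z|+h}\,dz .$$

**Lemma 1.** *For every link $f$ and $\beta\in[-1,1]$,*

$$d\gamma(f)\le D_f,\qquad f(-1)-f(1)\le2D_f,\qquad S_f(\beta)\le3D_f,$$

$$D_f\le3\ell S_f(\beta)+\ell\,(1-|\beta|+2/T).\tag{3}$$

**Lemma 2.** *With probability at least $1-\delta$, for all $t\le T$,*

$$\Big\|\mathbf W_t-\sum_{i\le t}s_i\mathbf u_i\Big\|\le N_t,\qquad\Big\|\mathbf A_t-\sum_{i\le t}\mu_i\mathbf u_i\Big\|\le N_t .$$

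**Lemma 3.** *Let $w_i\ge0$, $w=\sum_iw_i>0$ and $\bar b=\sum_iw_ib_i/w$. If $\|\mathbf X-\sum_iw_i\mathbf u_i\|\le N$, then*

$$\|\operatorname{dir}(\mathbf X)-\mathbf u\|^2\le8\big(N^2/w^2+\bar b\big),\qquad w(1-\bar b/2)-N\le\|\mathbf X\|\le w+N .$$

Let $r_t=f_t(\mathbf u_t^\top\mathbf y_t)-f_t(1)\in[0,2]$ and $\bar r_t=\mathrm E_{t-1}r_t$. As $e^z\le1+2z$ on $[0,1]$, the process $\exp\sum_{i\le t}(r_i/2-\bar r_i)$ is a supermartingale. Hence, with probability at least $1-\delta$,

$$R_T\le2\sum_{t=1}^T\bar r_t+2\ln(1/\delta).\tag{4}$$

We bound $\sum_t\bar r_t$ on the event of Lemma 2. The rest of the argument is pathwise, so $\mathbf u$ and the times defined below may depend on the whole game.

**Step 1: the noise.** Lemma 3 gives $\hat\sigma_i\le\sigma_i$ and $\hat m_i\le m_i$. Let $\bar s=\max_is_i$, so that $\sigma_i\le\bar si$. For $i<t$,

$$k_{i+1}\le1+\frac1i\min\Big\{\frac{\sigma_t^{3/2}}G,\ \frac{\bar sm_t^2}H\Big\}.$$

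Summing and using $\sum_{i\le T}1/i\le\ell$, we obtain

$$\frac{N_t^2}{\sigma_t^2}\le\frac{G^2}{\mu^2t}+\frac{G\ell}{\sqrt{\sigma_t}},\qquad\frac{N_t^2}{m_t^2}\le\frac{G^2}{\mu^2t}+\frac{\bar s}{112\ell}.\tag{5}$$

**Step 2: the movement of the targets.** Let $\Phi=G^2/\mu^2+2V_T$. We find $t_1$, $\nu$ and $U$ such that $\sum_{t\le t_1}\bar r_t\le72\ell^2\Phi$ and, in all rounds $t\ge t_1$,

$$\sigma_t\ge\nu t,\qquad\frac{\sum_{i\le t}\mu_ib_i}{m_t}\le\frac Ut,\qquad\frac{\sum_{i\le t}s_ib_i}{\sigma_t}\le\frac Ut.\tag{6}$$

For arbitrary links, (1) lets us take $t_1=0$, $\nu=\mu$ and $U=6V_T/\mu$.

For a single link, write $D=D_f$. Lemma 1 gives $\bar s\le7D$. The $\mu_i$ are all equal, so the first ratio in (6) is at most $2V_T/t$ for every $t$. By Lemma 3 and (5),

$$\|\mathbf a_{t+1}-\mathbf u\|^2\le\frac{8\Phi}t+\frac D{2\ell}.$$

Together with (1), (2) and $\|\mathbf a_1-\mathbf u\|^2\le4$, this gives

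$$\sum_{i\le t}\Big(1-|\mathbf u_i^\top\mathbf a_i|+\frac2T\Big)\le6+2V_T+8\ell\Phi+\frac{Dt}{2\ell}\le9\ell\Phi+\frac{Dt}{2\ell}.$$

Summing (3) with $\beta=\mathbf u_i^\top\mathbf a_i$ yields $Dt\le3\ell\sigma_t+9\ell^2\Phi+Dt/2$. Thus (6) holds with

$$t_1=36\ell^2\Phi/D,\qquad\nu=D/(12\ell),\qquad U=7D\cdot2V_T/\nu=168\ell V_T .$$

Each round costs at most $2D$, so the rounds $t\le t_1$ cost at most $72\ell^2\Phi$.

**Step 3: the amount of exploration.** Let $\tau=\lceil\max\{t_1,2U,128G^2/\mu^2\}\rceil$. The rounds $t\le\tau$ contribute $O(\ell^2\Phi+U)$ to $\sum_t\bar r_t$, so we may assume $\tau<T$.

For $t\ge\tau$, (5) gives $N_t^2/m_t^2\le1/128+3/560<1/64$. By Lemma 3 and (6), $\hat m_t\ge3m_t/4-2N_t\ge m_t/2$, and likewise $\hat\sigma_t\ge\sigma_t/2$. The term $\sqrt t$ in the definition of $k_{t+1}$ is inactive, because $\hat\sigma_t\le3t$. Since $\max\{1,\lfloor z\rfloor\}\ge z/2$,

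$$\frac1{k_{t+1}}\le\frac{6Gt}{\sigma_t^{3/2}}+\frac{16Ht^2}{\sigma_tm_t^2}\le\frac P{\sigma_t},\qquad P=6G\sqrt{T/\nu}+16H/\mu^2 .$$

Moreover $\sigma_t\ge\mu\tau\ge3\ge s_{t+1}$, so $s_{t+1}/\sigma_t\le2\ln(\sigma_{t+1}/\sigma_t)$. Telescoping gives

$$\sum_{t>\tau}s_t/k_t\le2\ell P.\tag{7}$$

**Step 4: the regret.** Put $e_t=1-\mathbf u_t^\top\mathbf x_t$. Applying Lemma 3 to $\mathbf W_{t-1}$ and using (1), (2), (5) and (6), we get

$$\sum_{t>\tau}e_t\le2V_T+8\ell\big(G^2/\mu^2+U\big)+16G\ell\sqrt{T/\nu}.\tag{8}$$

An exploitation round costs at most $e_t$, and an exploration round at most $2D_{f_t}$. By (3) with $\beta=\mathbf u_t^\top\mathbf x_t$,

$$\bar r_t\le e_t+2D_{f_t}/k_t\le3\ell e_t+6\ell s_t/k_t+4\ell/T .$$

With (7) and (8), this gives

$$\sum_{t=1}^T\bar r_t=O\Big(\ell^3d\sqrt{T/\nu}+\ell^6d^2/\mu^2+\ell^2(U+V_T)\Big).$$

Substitute the two choices of $(\nu,U)$ and apply (4). For Theorem 1, also use $3D\ge\mu+f(-1)-f(1)$, which follows from Lemma 1. ∎

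### Proof of Proposition 1

On $(-1,1)$, the densities of $v^{(1)}$ and $\xi$ are $p(z)\propto(1-z^2)^{(d-3)/2}$ and $\phi(z)\propto(1-z^2)^{(d-1)/2}$. So $\phi'(z)=-Czp(z)$ for some constant $C$. From $1=-\int z\phi'=C/d$ we get $C=d$. For a Lipschitz function $F$ and a uniform unit vector $\mathbf v$, rotational symmetry and integration by parts give

$$d\,\mathrm E[F(\mathbf u_t^\top\mathbf v)\mathbf v]=-\mathbf u_t\int F\phi'=\mathrm E[F'(\xi)]\,\mathbf u_t .$$

Apply this to $F=f_t$ and, given $\lambda$, to $F(z)=f_t(\lambda\beta+(1-|\lambda|)z)$. The factor $3k_t$ in $\mathbf g_t$ cancels the probability of each kind of probe, and $-f_t'=|f_t'|$. ∎

### Proof of Lemma 1

Extend $\phi$ by zero outside $[-1,1]$. It is even and unimodal, so $|z|\phi(z)\le1/2$. The identity for $\phi'$ gives $\phi(0)=\frac d2\mathrm E|v^{(1)}|\le\sqrt d/2$. Hence

$$(|z|+h)\phi(z)\le1.\tag{9}$$

This proves $d\gamma(f)\le D_f$. The bound on $f(-1)-f(1)$ follows from $|z|+h\le2$.

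For the third bound, substitute $z=\lambda\beta+(1-|\lambda|)\xi$ with $\lambda$ fixed:

$$S_f(\beta)=\int_{-1}^1|f'(z)|\int\pi(\lambda)\phi(\xi_\lambda)\,d\lambda\,dz,\qquad\xi_\lambda=\frac{z-\lambda\beta}{1-|\lambda|}.$$

For $\lambda\ge0$, the function $\xi_\lambda=\beta+(z-\beta)/(1-\lambda)$ is monotone in $\lambda$, with derivative $\xi_\lambda'=(\xi_\lambda-\beta)/(1-\lambda)$. Also $|z|\le|\xi_\lambda|+\lambda|\xi_\lambda-\beta|$. By (9),

$$(|z|+h)\pi(\lambda)\phi(\xi_\lambda)\le\pi(\lambda)+\Lambda^{-1}|\xi_\lambda'|\phi(\xi_\lambda).$$

The right side integrates over $\lambda\ge0$ to at most $1/2+1/\Lambda\le3/2$. Negative $\lambda$ are handled by replacing $\beta$ with $-\beta$. Thus $S_f(\beta)\le3D_f$.

For (3), fix $\xi\ne\pm\beta$ and let $\lambda$ vary. The point $z=\lambda\beta+(1-|\lambda|)\xi$ traces a continuous path whose endpoints lie within $2/T$ of $-\beta$ and $\beta$. The path therefore covers $I=\{z:|z|\le|\beta|-2/T\}$. On its two linear pieces,

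$$(1-|\lambda|)\pi(\lambda)\,|d\lambda|=\frac{|dz|}{\Lambda(|z-\xi|+h|\xi\mp\beta|)}\ge\frac{|dz|}{\ell(|z|+|\xi|+2h)} .$$

Since $\mathrm E|\xi|\le(d+2)^{-1/2}\le h$, Jensen's inequality gives

$$S_f(\beta)\ge\frac1{3\ell}\int_I\frac{|f'(z)|}{|z|+h}\,dz .$$

The complement of $I$ occupies at most a fraction $1-|\beta|+2/T$ of $[-1,1]$, and it is where the weight $1/(|z|+h)$ is smallest. The total weight is $2\ln(1+\sqrt d)\le\ell$, and $|f'|\le1$. So the complement contributes at most $\ell(1-|\beta|+2/T)$ to $D_f$. ∎

### Proof of Lemma 2

We use the vector case of Corollary 1.3 in Tropp (2011). If $\mathbf X_i\in\mathbb R^d$ are martingale differences with $\|\mathbf X_i\|\le R$, then

$$\Pr\Big\{\Big\|\sum_{i\le t}\mathbf X_i\Big\|\ge x,\ \sum_{i\le t}\mathrm E_{i-1}\|\mathbf X_i\|^2\le w\Big\}\le(d+1)\exp\Big(-\frac{x^2/2}{w+Rx/3}\Big).$$

Fix $t$. In both of our martingales, the $i$-th difference, for $i\le t$, has norm at most $6d\sqrt t$ and conditional second moment at most $9d^2k_i$. The sum $\sum_{i\le t}k_i$ is an integer in $[t,T^2]$. For each integer $q$ in this range, take $w=9d^2q$ and $x=G\sqrt q$. The fraction in the exponent is at least $18\ell^2/(9+12\ell)\ge\ell$. A union bound over $t$, $q$ and the two martingales gives failure probability at most $2T^3(d+1)e^{-\ell}=\delta$. ∎

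### Proof of Lemma 3

Jensen's inequality gives $\|\mathbf X/w-\mathbf u\|\le N/w+\sqrt{\bar b}$. As $\operatorname{dir}(\mathbf X)$ is a unit vector nearest to $\mathbf X/w$, its distance from $\mathbf u$ is at most twice this bound. The lower bound on $\|\mathbf X\|$ follows from $\|\mathbf X\|\ge\mathbf u^\top\mathbf X$ and $\mathbf u^\top\mathbf u_i=1-b_i/2$. The upper bound is the triangle inequality. ∎

### Proof of Theorem 3

We use random oblivious adversaries, so it suffices to consider deterministic learners. All feedback takes values in $\{-1,1\}$. We need three standard facts.

- Two laws on $\{-1,1\}$ with means $a,a'\in[-1/2,1/2]$ have KL divergence at most their $\chi^2$ divergence, which is at most $2(a-a')^2$.
- A density on $\mathbb R^n$ proportional to $e^{-\|\mathbf z\|^2/(2s)}$ times a log-concave function has covariance at most $sI$ (Brascamp and Lieb 1976).
- If an event has probability at most $p<1$ under the product of the marginals of $(X,Y)$, then it has probability at most $(I(X;Y)+\ln2)/\ln(1/p)$ under their joint law (Fano's inequality).

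**The instances.** Let $n=d-1$ and write $\mathbf y=(y^{(1)},\mathbf y^\perp)$. Take $\rho\in(0,1/2]$ and $\epsilon=\rho^2/1000$. Draw $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\rho^2I_n/n)$ conditioned on $\|\boldsymbol\zeta\|\le2\rho$, an event of probability at least $3/4$. Put

$$\alpha=\sqrt{1+\|\boldsymbol\zeta\|^2},\qquad\mathbf u_\pm=\frac{(1,\pm\boldsymbol\zeta)}\alpha,\qquad F_a(z)=-a\alpha z-\tfrac14(z-1+\epsilon)_+ .$$

For $\mu\le a\le1/4$, the slope of $F_a$ lies in $[-1,-\mu]$ and $|F_a|\le1/2$, so $F_a$ is an admissible link. Its second term is visible only in the caps $C_\pm=\{\mathbf y\in\mathcal B:\mathbf u_\pm^\top\mathbf y>1-\epsilon\}$. For every fixed $\mathbf y$,

$$\Pr(\mathbf y\in C_\pm)\le2e^{-n}.\tag{10}$$

To see this, suppose $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ both put $\mathbf y$ in $C_+$. The difference $\mathbf w$ of their targets has norm at most $2\sqrt{2\epsilon}$. The vector $\boldsymbol\zeta-\boldsymbol\zeta'=\alpha(\mathbf w^\perp-w^{(1)}\boldsymbol\zeta')$ has norm at most $2\|\mathbf w\|$. So all such $\boldsymbol\zeta$ lie in one ball of squared radius $32\epsilon$. Its volume times the maximal Gaussian density is at most $(32e\epsilon/\rho^2)^{n/2}\le e^{-n}$. Accounting for the conditioning gives (10), and $C_-$ is symmetric.

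**A fixed target.** The adversary always plays $(F_\mu,\mathbf u_+)$. Consider an auxiliary game with mean feedback $-\mu(y^{(1)}+\boldsymbol\zeta^\top\mathbf y^\perp)$. Couple the two games so that their actions agree up to and including the first visit to $C_+$.

Let $M=n^2/(16\mu^2\rho^2)$. In the auxiliary game, let $\tau$ be the first $t$ with $\sum_{i\le t}\|\mathbf y_i^\perp\|^2>M$, or $T$ if there is none. Each likelihood factor is positive and affine in $\boldsymbol\zeta$ on the support of the prior, hence log-concave. The posterior covariance is therefore always at most $\rho^2I/n$. Given the past, $c_t$ carries information at most $2\mu^2\rho^2\|\mathbf y_t^\perp\|^2/n$ about $\boldsymbol\zeta$. The actions $\mathbf y_1,\dots,\mathbf y_\tau$ are determined by the feedback before round $\tau$, so the chain rule gives

$$I(\boldsymbol\zeta;\mathbf y_1,\dots,\mathbf y_\tau)\le2\mu^2\rho^2M/n=n/8 .$$

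By (10), an independent copy of these actions meets $C_+$ with probability at most $2Te^{-n}\le e^{-n/2}$. Since $n>9$, Fano's inequality shows that the actual actions miss $C_+$ with probability at least $1/2$.

On that event the two games agree through round $\tau$, and each round $t\le\tau$ has regret

$$\mu\alpha(1-\mathbf u_+^\top\mathbf y_t)+\frac\epsilon4\ \ge\ \frac\mu2\|\mathbf y_t-\mathbf u_+\|^2+\frac\epsilon4\ \ge\ \frac\mu4\|\mathbf y_t^\perp\|^2-2\mu\rho^2+\frac\epsilon4\ \ge\ \frac\mu4\|\mathbf y_t^\perp\|^2+\frac\epsilon8 .$$

No round has negative regret. Either $\tau=T$, or $\tau\ge\sum_{t\le\tau}\|\mathbf y_t^\perp\|^2>M$. Hence

$$\mathrm E[\mathrm{regret}]\ge\tfrac1{16}\min\{\epsilon T,(\mu+\epsilon)M\}.$$

The choice $\rho=1/2$ gives $\Omega(\min\{T,\gamma^{-2}\})$. The choice $\rho^2=\min\{1/4,d/\sqrt{\mu T}\}$ gives $\Omega(\min\{T,\sqrt{dT/\gamma}\})$.

**Moving targets.** Assume $V>0$. Let $q\in\{1/2,4\mu\}$ and $a=\mu(1-q)/q\in[\mu,1/4]$. Independently in each round, the adversary plays $(F_\mu,\mathbf u_+)$ with probability $1-q$ and $(F_a,\mathbf u_-)$ with probability $q$. When $q=1/2$, the two links coincide.

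Outside $C_+\cup C_-$, the mean feedback is $-2(1-q)\mu y^{(1)}$, so its law does not depend on $\boldsymbol\zeta$. Couple with the game that has this mean everywhere. By (10), the learner visits a cap with probability at most $4Te^{-n}\le1/8$.

Now modify the adversary so that it stops using the second pair after $\lfloor8qT\rfloor$ uses. By Markov's inequality, this changes the sequence with probability at most $1/8$. The learner then visits a cap with probability at most $1/4$, and always

$$V_T\le\sum_t\|\mathbf u_t-\mathbf u_+\|^2\le128qT\rho^2 .$$

Compare the learner with the fixed action $\mathbf u_+$. The linear terms contribute non-negative regret in rounds of the first kind. In each round of the second kind they contribute at least $-a\alpha(1-\mathbf u_-^\top\mathbf u_+)\ge-8\mu\rho^2/q$. From the cap terms, the comparator gains at least $\epsilon T/8$ in expectation, and the learner gains at most $\epsilon T/16$. Therefore

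$$\mathrm E[\mathrm{regret}]\ge\epsilon T/16-64\mu\rho^2T\ge\epsilon T/32 .$$

Taking $\rho^2=\min\{1/4,V/(128qT)\}$ ensures $V_T\le V$ and gives $\Omega(\min\{T,V/q\})$. Use $q=1/2$ for $\mathfrak R^{\rm single}$ and $q=4\mu$ for $\mathfrak R$. In each case the largest of the three lower bounds has the claimed order. ∎

### Proof of Theorem 4

Constants in this proof may depend on $d$ and $\gamma$. Running a finite-armed algorithm on a grid is classical (Kleinberg 2004). We need a grid whose error scales with the variation.

**A grid.** Let $\mathbf z$ be a unit vector and $\theta\in(0,1]$. We construct a set of $O(\theta^{-d}\log T)$ points of $\mathcal B$ such that every $\mathbf x\in\mathcal B$ has a grid point $\mathbf x'$ with

$$\mathbf w^\top(\mathbf x-\mathbf x')\le3\theta(1-\mathbf w^\top\mathbf z)+1/T\quad\text{for all unit }\mathbf w.\tag{11}$$

For $\eta=2^j/T$ with $0\le j\le\lceil\log_2(2T)\rceil$, consider the cap $\{\mathbf x\in\mathcal B:1-\mathbf z^\top\mathbf x\le\eta\}$. It has width at most $\eta$ along $\mathbf z$ and radius at most $\sqrt{2\eta}$ orthogonally to $\mathbf z$. Choose $O(\theta^{-d})$ of its points $\tilde{\mathbf x}$ that approximate it within $\theta\eta/8$ along $\mathbf z$ and $\theta\sqrt\eta/8$ orthogonally. The grid consists of all the points $\mathbf x'=(1-\theta)\tilde{\mathbf x}+\theta\mathbf z$.

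Given $\mathbf x$, take $\tilde{\mathbf x}$ from the smallest cap containing it. Put $a=1-\mathbf w^\top\mathbf z$ and $b=1-\mathbf w^\top\mathbf x$. Lifting $\mathbf x$ to a unit vector in $\mathbb R^{d+1}$ and using the triangle inequality gives $1-\mathbf z^\top\mathbf x\le2(a+b)$. So $\eta\le4(a+b)+1/T$, and

$$|\mathbf w^\top(\mathbf x-\tilde{\mathbf x})|\le\tfrac\theta8\big(\eta+\sqrt{2a\eta}\big)\le\tfrac\theta8(2\eta+a)\le\tfrac\theta8(9a+8b+2/T).$$

Since $\mathbf w^\top(\mathbf x-\mathbf x')=(1-\theta)\mathbf w^\top(\mathbf x-\tilde{\mathbf x})+\theta(a-b)$, inequality (11) follows.

**The upper bound.** In each round, independently with probability $T^{-1/2}$, play a uniform unit vector $\mathbf v_t$ and add $-d\sqrt T\,c_t\mathbf v_t$ to a sum $\mathbf A$. These rounds cost $O(\sqrt T)$ in expectation. The identity behind Proposition 1 and the orthogonality of martingale differences give $\mathrm E\|\mathbf A_t-\sum_{i\le t}\mu_i\mathbf u_i\|^2\le d^2t\sqrt T$. By Lemma 3 and (1),

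$$\mathrm E\|\operatorname{dir}(\mathbf A_t)-\mathbf u\|^2=O\big((\sqrt T+V)/t\big).$$

In the remaining rounds of each epoch $(2^j,2^{j+1}]$, run a fresh copy of Exp3 on the grid for $\mathbf z=\operatorname{dir}(\mathbf A_{2^j})$. With $K$ arms and bounded losses, Exp3 has expected regret $O(\sqrt{TK\log K})$ against each arm (Auer et al. 2002).

By (1) and (2), the sum of $1-\mathbf u_t^\top\mathbf z$ over an epoch has expectation $O(\sqrt T+V)$. The links are non-increasing and 1-Lipschitz. So by (11), replacing the best fixed action by its grid point costs $O(\theta(\sqrt T+V)+1)$ per epoch in expectation. The total expected regret is $\widetilde O(\theta V+\sqrt{T\theta^{-d}})$. Take $\theta=\min\{1,(\sqrt T/V)^{2/(d+2)}\}$.

**The lower bound for $V\le\sqrt T$.** Use feedback in $\{-1,1\}$, the link $-z/2$, and one of the two fixed targets $(\sqrt{1-\rho^2},\pm\rho,0,\dots,0)$ with $\rho^2=T^{-1/2}$. Round $t$ has regret at least $(y_t^{(2)}\mp\rho)^2/4$. Let $R_\pm$ be the two expected regrets. The KL divergence between the two games is at most

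$$2\rho^2\,\mathrm E_+\sum_t(y_t^{(2)})^2\le2\rho^2(8R_++2\rho^2T).$$

Either $R_+\ge\sqrt T$, or this is at most $20$. In the second case, the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) gives $\Pr_+(y_t^{(2)}\le0)+\Pr_-(y_t^{(2)}>0)\ge e^{-20}/2$ for every $t$. In both cases, $R_++R_-=\Omega(\sqrt T)$.

**The lower bound for $V\ge\sqrt T$.** We write a small bump as an average of monotone losses, using the Fourier representation of Barron (1993). Let $\psi$ be the self-convolution of a smooth, even, non-negative function supported in $\mathcal B/2$, scaled so that $\psi(\mathbf 0)=1$. Then $0\le\psi\le1$, the support of $\psi$ lies in $\mathcal B$, and

$$\psi(\mathbf x)=\int\cos(\boldsymbol\omega^\top\mathbf x)\,p(\boldsymbol\omega)\,d\boldsymbol\omega$$

for an even probability density $p$ with $C_\psi=\int\|\boldsymbol\omega\|p(\boldsymbol\omega)\,d\boldsymbol\omega<\infty$.

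For small $\theta$, pack $K=\Omega(\theta^{-d})$ disjoint balls of radius $\theta$ into $\{\mathbf y\in\mathcal B:y^{(1)}\ge0\}$. Let $\mathbf z$ be one of the centers, and let $q=V/(8T)$. Independently in each round, with probability $1-q$, the adversary plays the target $(1,0,\dots,0)$ and the link $s\mapsto(-s)_+/4$, which has $d\gamma(f)=1/8$. Otherwise it draws $\boldsymbol\omega$ with density $\|\boldsymbol\omega\|p(\boldsymbol\omega)/C_\psi$, and plays the target $\operatorname{dir}(\boldsymbol\omega)$ with the link

$$f(s)=-\frac s4+\frac\theta{8\|\boldsymbol\omega\|}\Big(1-\cos\frac{\|\boldsymbol\omega\|s-\boldsymbol\omega^\top\mathbf z}\theta\Big).$$

This link has slope in $[-3/8,-1/8]$ and $|f|\le1/2$, so it is admissible. Its linear part averages to zero by symmetry. With $\Delta=q\theta/(8C_\psi)$, the mean loss at $\mathbf y$ is

$$\tfrac{1-q}4(-y^{(1)})_++\Delta-\Delta\,\psi\big((\mathbf y-\mathbf z)/\theta\big).$$

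This is non-negative, vanishes at $\mathbf z$, and is at least $\Delta$ outside the ball around $\mathbf z$.

Use feedback in $\{-1,1\}$, and consider the reference game without the $\psi$ term. In that game some ball is visited at most $T/K$ times in expectation. Let $\mathbf z$ be its center. The KL divergence from the reference game to the actual game is at most $2\Delta^2T/K=O(V^2\theta^{d+2}/T)$.

Take $\theta=c(\sqrt T/V)^{2/(d+2)}$, with $c$ so small that $\Delta\le1/4$, $K\ge4$, and the divergence is at most $1/8$. By Pinsker's inequality, the learner visits the ball at most $T/2$ times in expectation in the actual game. Its expected regret is thus at least

$$\Delta T/2=\Omega(\theta V)=\Omega\big(T^{1/(d+2)}V^{d/(d+2)}\big).$$

Finally, $V_T$ is at most four times the number of rounds of the second kind. A Chernoff bound gives $\Pr(V_T>V)\le e^{-V/24}$. Discarding those sequences lowers the bound by at most $2Te^{-\sqrt T/24}=o(1)$. ∎

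## Conclusion and Future Work

We determined the minimax regret for monotone non-convex losses on the ball, up to logarithmic factors, in two regimes. In high dimension, one linear-time algorithm attains the optimal dependence on $T$, $d$, $\gamma$ and the variation, even against adaptive adversaries. In fixed dimension, a grid adapted to the targets attains the optimal dependence on $T$ and the variation when the links change.

Two cases remain open. One is the joint dependence on all four parameters when $d\ll\log T$. The other is the optimal dependence on the variation for a single link in fixed dimension, since the lower bound in Theorem 4 uses changing links.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Bakhtiari, A.; Jamieson, K.; Lattimore, T.; and Ratliff, L. 2026. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

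Barron, A. R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39(3):930–945.

Brascamp, H. J., and Lieb, E. H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22(4):366–389.

Bubeck, S.; Dekel, O.; Koren, T.; and Peres, Y. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*.

Bubeck, S.; Lee, Y. T.; and Eldan, R. 2017. Kernel-based methods for bandit convex optimization. In *STOC*.

Cheng, Z.; Hatano, K.; and Takimoto, E. 2026. Adversarial bandit optimization with globally bounded perturbations to linear losses. arXiv:2603.26066.

Dey, D.; Bhore, S.; and Ghosh, A. 2026. Optimal regret for single index bandits. arXiv:2605.09454.

Flaxman, A. D.; Kalai, A. T.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*.

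Kang, Y.; Liu, M.; Yi, B.; Lyu, J.; Zhang, Z.; Zhou, D.; and Li, Y. 2026. Single index bandits: Generalized linear contextual bandits with unknown reward functions. In *ICLR*. arXiv:2506.12751.

Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. In *NIPS*.

Lattimore, T. 2021. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Plan, Y., and Vershynin, R. 2013. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59(1):482–494.

Rajaraman, N., and Han, Y. 2026. Interactive learning of single-index models via stochastic gradient descent. In *ICLR*. arXiv:2602.17876.

Rajaraman, N.; Han, Y.; Jiao, J.; and Ramchandran, K. 2024. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics* 52(6):2557–2582.

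Rusmevichientong, P., and Tsitsiklis, J. N. 2010. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2):395–411.

Tropp, J. A. 2011. Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16:262–270.

Zhang, L.; Yang, T.; Jin, R.; and Zhou, Z.-H. 2015. Online bandit learning for a special class of non-convex losses. In *AAAI*.
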